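# A Three-Rule Unification Algorithm for Higher-Order Rational Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pfenning showed that pattern unification on simply typed higher-order rational terms is decidable and has most general unifiers. These terms are given by closed, contractive recursive definitions and compared by infinite unfolding. Metavariables and recursion constants are applied only to distinct variables. We give a short, self-contained proof of their theorem. We treat recursion constants as ordinary unknowns and apply three rules, each of which preserves the unifiers and decreases one natural number. The equations that remain, read as recursive definitions, are a most general unifier. The algorithm runs in polynomial time, and its answer is most general even among unifiers that are not rational.

## 1 Introduction

Logic programming and type reconstruction both require solving equations between terms with binders. Solvability is undecidable in general [Huet 1973]. It is decidable for *patterns*, in which each metavariable is applied to distinct bound variables, and solvable pattern problems have most general unifiers [Miller 1991]. For instance,

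$$\lambda x.\lambda y.\;F\,x\ \doteq\ \lambda x.\lambda y.\;c\,(G\,x\,y)$$

forces $G$ to ignore its second argument. A most general unifier is $F=\lambda x.\,c\,(H\,x)$, $G=\lambda x.\lambda y.\,H\,x$.

The logical framework CoLF [Chen and Pfenning 2023a] also admits circular terms, the $\bot$-free regular Böhm trees of Huet [1998]. More equations then become solvable. No finite term solves

$$\lambda x.\lambda y.\;F\,x\,y\ \doteq\ \lambda x.\lambda y.\;c\,x\,(F\,y\,x),$$

but $F=\lambda x.\lambda y.\,c\,x\,(c\,y\,(c\,x\,\cdots))$ does. Chen and Pfenning [2023b] proved that decidability and most general unifiers carry over to this simply typed setting.

Their algorithm saturates a set of equations under nineteen rules. It never alters a recursive definition. To remove an argument from a recursion constant, it creates a new constant and rebuilds the body through imitation and projection. The termination proof uses a lexicographic triple of multisets. A further induction, with eight cases, shows that the substitution extracted at the end is a unifier.

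We prove the same theorem with a different algorithm. A contractive definition has exactly one solution, so it can be treated as an equation, and its recursion constant as an unknown. We may then delete an argument of a recursion constant in place, or replace the constant by another unknown. Nothing is rebuilt, and termination follows by counting. The same uniqueness property turns the final equations back into definitions, which shows at once that the answer is a unifier and that it is most general. The individual steps are known from unification of finite terms and are credited in Section 4.

Section 2 recalls the first-order method as motivation. We then formulate the higher-order problem (Sections 3.1 and 3.2), flatten it (Section 3.3), and give the algorithm with examples (Sections 3.4–3.6). Section 3.7 proves correctness and ends with the main result, Theorem 3.6.

## 2 First-Order Rational Unification

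Without binders, the following method is classical [Huet 1976; Colmerauer 1982; Jaffar 1984]. Name every subterm, so that each equation has the form $X\doteq Y$ or $X\doteq c\,Y_1\cdots Y_n$. Then repeat two steps.

1. Given $X\doteq Y$ with $X\neq Y$, replace $X$ by $Y$ everywhere.
2. Given $X\doteq c\,Y_1\cdots Y_n$ and a second equation $X\doteq d\,Z_1\cdots Z_m$, fail if $c\ne d$. Otherwise replace the second equation by the equations $Y_j\doteq Z_j$.

Each step removes an unknown or an occurrence of a constructor. At the end, every unknown is the left side of at most one nontrivial equation. These equations, read as recursive definitions, give the most general unifier.

Binders add two obstacles. A right side may mention a variable that the left side lacks, and an unknown may be equated to itself with different arguments. We shall remove both by deleting an argument. The proofs below do not depend on this section.

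## 3 Higher-Order Pattern Unification

### 3.1 Problem Formulation

There are *variables* $x,y,z,w$, *constructors* $c$, and *unknowns*, written in capitals. Each has a simple type, and there are infinitely many variables and unknowns of every type. The letter $h$ stands for a variable or a constructor. A bar, as in $\bar x$, denotes a possibly empty list of pairwise distinct variables. *Terms* are given by

$$T\ ::=\ \lambda\bar x.\;h\,T_1\cdots T_n\ \mid\ \lambda\bar x.\;X\,\bar y .$$

Terms are well typed and are identified up to $\alpha$-conversion. The body following $\lambda\bar x$ has base type. A term $h\,T_1\cdots T_n$ is *rigid*, and a term $X\,\bar y$ is *flexible*. The *width* of $X$ is its number of arguments. We write $FV(T)$ for the set of free variables and $[\bar y/\bar x]T$ for capture-avoiding renaming.

A *unification context* $\Delta$ consists of:

- a finite list of equations $T\doteq T'$ between terms of the same type, possibly with free variables;
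- finitely many *definitions* $X=_d\lambda\bar x.\,R$, at most one for each unknown, where $R$ is rigid and $\lambda\bar x.\,R$ is closed and has the type of $X$;
- a finite set $V(\Delta)$ of unknowns, containing all those in the equations and definitions.

The defined unknowns are the *recursion constants*. The other members of $V(\Delta)$ are the *metavariables*, and they form the set $UV(\Delta)$. These are the concrete unification contexts of Chen and Pfenning [2023b], with a single alphabet for both kinds of unknown.

### 3.2 Term Equality and Unifiers

A *tree* is a possibly infinite term with finitely many free variables. Flexible subterms are leaves, and depth increases by one on passing to an argument of a rigid head. Two trees *agree to depth $k$* if they are $\alpha$-equivalent once their subtrees at depth $k$ are replaced by $\bot$. They are *equal* if they agree to every depth.

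A *substitution* $\sigma$ maps finitely many unknowns to closed trees of the corresponding types. Suppose the unknowns of a tree $t$ lie in its domain. Then $t\sigma$ is obtained by simultaneously replacing each leaf $X\,\bar y$ with $[\bar y/\bar x]s$, where $\sigma(X)=\lambda\bar x.\,s$. We say that $\sigma$ *fixes* $X$ if $\sigma(X)=\lambda\bar x.\,X\,\bar x$. The composite $\theta\sigma$ has the domain of $\theta$ and sends $X$ to $\theta(X)\sigma$. Two facts are immediate, leaf by leaf.

- **(S1)** $(t\theta)\sigma=t(\theta\sigma)$.
- **(S2)** $FV(t\sigma)\subseteq FV(t)$, and substitution commutes with injective renaming of free variables.

The *unfolding* of $\Delta$ is the substitution $\delta$ on $V(\Delta)$ that fixes the metavariables and expands each recursion constant by its definition, repeatedly and without end. Every expansion exposes a rigid head, so this determines a tree whose unknowns are metavariables. By construction, $\delta(X)=T\delta$ for every definition $X=_dT$.

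A closed tree is *rational* if it equals $T\delta$ for a closed term $T$ and the unfolding $\delta$ of some finite set of definitions. The term and the definitions *present* the tree. A substitution is rational if all its values are.

A *unifier* of $\Delta$ is a substitution $\sigma$ on $UV(\Delta)$ such that $T\delta\sigma=T'\delta\sigma$ for every equation $T\doteq T'$. If $\Delta$ has no definitions, this just says $T\sigma=T'\sigma$. A unifier $\theta$ is *most general* if every unifier equals $\theta\rho$ for some substitution $\rho$. As usual, unifiers are thus compared on $UV(\Delta)$ only. Chen and Pfenning consider only rational substitutions, and Theorem 3.6 holds both with and without that restriction.

The next lemma lets us pass between definitions and equations.

**Lemma 3.1 (Unique Solutions).** *Let $\delta$ be the unfolding of $\Delta$. A substitution $\tau$ on $V(\Delta)$ satisfies $\tau(X)=T\tau$ for all definitions $X=_dT$ if and only if $\tau=\delta\rho$ for some substitution $\rho$ on $UV(\Delta)$. In that case $\rho$ is the restriction of $\tau$.*

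*Proof.* Since $\delta$ satisfies the definitions, so does $\delta\rho$ by (S1). Its restriction to $UV(\Delta)$ is $\rho$.

Conversely, let $\tau$ satisfy the definitions, let $\rho$ be its restriction, and put $\tau'=\delta\rho$. We show by induction on $k$ that $\tau(X)$ and $\tau'(X)$ agree to depth $k$ for all $X$. This is trivial for $k=0$ and for metavariables. If $X=_dT$, every unknown in $T$ lies below a rigid head. Agreement of $\tau$ and $\tau'$ to depth $k$ therefore gives agreement of $\tau(X)=T\tau$ and $\tau'(X)=T\tau'$ to depth $k+1$. ∎

We write $\Delta\Rightarrow_\theta\Delta'$ if the unifiers of $\Delta$ are exactly the substitutions $\theta\sigma'$ with $\sigma'$ a unifier of $\Delta'$. By (S1), $\Delta\Rightarrow_\theta\Delta'\Rightarrow_{\theta'}\Delta''$ implies $\Delta\Rightarrow_{\theta\theta'}\Delta''$.

### 3.3 Preprocessing

A context is *flat* if it has no definitions and each equation has one of two forms:

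$$X\,\bar x\doteq Y\,\bar y\qquad\text{or}\qquad X\,\bar x\doteq h\,(\lambda\bar z_1.\,Y_1\,\bar y_1)\cdots(\lambda\bar z_n.\,Y_n\,\bar y_n).$$

We call the first a *link* and the second a *rigid equation for $X$*. A context $\Delta$ is flattened in three stages.

1. Replace each definition $X=_dT$ by the equation $\lambda\bar x.\,X\,\bar x\doteq T$. Every unknown is now a metavariable.
2. Write each equation as $\lambda\bar x.\,M\doteq\lambda\bar x.\,M'$ with $M,M'$ of base type, and replace it by $M\doteq M'$.
3. While some occurrence of a rigid subterm $R$ is not the entire right side of an equation, replace it by $Z\,\bar y$ and add the equation $Z\,\bar y\doteq R$. Here $Z$ is a fresh unknown and $\bar y$ lists $FV(R)$.

Stage 3 treats each occurrence of a rigid head at most once, so it ends with a flat context $\Delta_0$. Let $\iota$ be the substitution on $UV(\Delta)$ that fixes every member. Thus $\iota\sigma$ is the restriction of $\sigma$ to $UV(\Delta)$.

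**Lemma 3.2 (Preprocessing).** $\Delta\Rightarrow_\iota\Delta_0$.

*Proof.* By Lemma 3.1, the unifiers after stage 1 are the substitutions $\delta\sigma$ with $\sigma$ a unifier of $\Delta$, and $\delta\sigma$ restricts to $\sigma$. Stage 2 does not change the unifiers.

In stage 3, the new equation holds under $\sigma$ exactly when $\sigma(Z)=\lambda\bar y.\,R\sigma$. This tree is closed by (S2), and it does not depend on $\sigma(Z)$. With this value for $Z$, replacing $R$ by $Z\,\bar y$ leaves the instance of the enclosing equation unchanged. Hence the old unifiers are exactly the restrictions of the new ones. ∎

### 3.4 The Algorithm

Let $\Delta$ be flat. For $X\ne Y$ and $\bar y\subseteq\bar x$, let $[X\,\bar x:=Y\,\bar y]$ be the substitution on $V(\Delta)$ that sends $X$ to $\lambda\bar x.\,Y\,\bar y$ and fixes the other unknowns. To *apply* it to $\Delta$, apply it to both sides of every equation and replace $V(\Delta)$ by $(V(\Delta)\setminus\{X\})\cup\{Y\}$. To *drop argument $i$ of $Y$*, apply

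$$[\,Y\,w_1\cdots w_m\ :=\ Y'\,w_1\cdots w_{i-1}\,w_{i+1}\cdots w_m\,],$$

where $Y'$ is a fresh unknown of the appropriate type.

The algorithm uses the following rules, in any order, until one fails or none applies.

> **(SCOPE)** *There is an equation $X\,\bar x\doteq M$ and a variable $y\in FV(M)$ not in $\bar x$.*
>
> If $y$ is the head of $M$, fail. Otherwise $y$ occurs free in $M$ as the $i$th argument of some unknown $Y$. Drop argument $i$ of $Y$.
>
> **(LINK)** *There is a link $X\,\bar x\doteq Y\,\bar y$ with $\bar y\subseteq\bar x$ whose two sides differ.*
>
> If $X\ne Y$, apply $[X\,\bar x:=Y\,\bar y]$. If $X=Y$, choose $i$ with $x_i\ne y_i$ and drop argument $i$ of $Y$.
>
> **(MERGE)** *There are two rigid equations for the same unknown $X$.*
>
> Rename the free variables of the second injectively, so that the two read $X\,\bar x\doteq R$ and $X\,\bar x\doteq R'$. If the heads of $R$ and $R'$ differ, fail. Otherwise write
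> $$R=h\,(\lambda\bar z_1.N_1)\cdots(\lambda\bar z_n.N_n),\qquad R'=h\,(\lambda\bar z_1.N'_1)\cdots(\lambda\bar z_n.N'_n),$$
> and replace the second equation by the links $N_1\doteq N_1',\ \dots,\ N_n\doteq N_n'$.

Applying $[X\,\bar x:=Y\,\bar y]$ turns each flexible term into a flexible term of the same type, whose arguments are still distinct. All three rules therefore preserve flatness.

### 3.5 Solved Unification Contexts

A flat context is *solved* if no rule applies. Negating the three conditions in turn shows that, in a solved context:

1. every equation $X\,\bar x\doteq M$ has $FV(M)\subseteq\bar x$;
2. every link has identical sides;
3. every unknown has at most one rigid equation.

By (1) and (3), the rigid equations $X\,\bar x\doteq R$ can be read as definitions $X=_d\lambda\bar x.\,R$. Let $\delta_*$ be their unfolding, and call the unknowns left undefined *parameters*.

Suppose the algorithm reaches a solved context, having applied the substitutions $\theta_1,\dots,\theta_m$. Then $\kappa=\iota\theta_1\cdots\theta_m$ sends each original metavariable to a term of the form $\lambda\bar x.\,Y\,\bar y$. The algorithm returns these terms together with the definitions. They present the rational substitution

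$$\mathsf{unif}(\Delta)=\kappa\,\delta_* .$$

### 3.6 Examples

**A processor that only reads.** The following problem is from Chen and Pfenning [2023b]. We write it with $S$ on the left and the outer binders removed:

$$S\,x\doteq\mathit{get}\,(\lambda y.\,S\,y),\qquad S\,x\doteq\mathit{get}\,(\lambda y.\,S\,x).$$

MERGE replaces the second equation by $S\,y\doteq S\,x$, and SCOPE drops the argument of $S$. The context is now solved. The answer is $S\mapsto\lambda x.\,S'$ with $S'=_d\mathit{get}\,(\lambda y.\,S')$.

**A variable that escapes.** Consider $S\,x\doteq P\,y$ with $P=_d\lambda w.\,\mathit{put}\,w\,(P\,w)$. Preprocessing gives

$$S\,x\doteq P\,y,\qquad P\,w\doteq\mathit{put}\,(Z\,w)\,(P\,w),\qquad Z\,w\doteq w.$$

SCOPE drops the argument of the former recursion constant $P$, so the second equation becomes $P'\doteq\mathit{put}\,(Z\,w)\,P'$. It next drops the argument of $Z$, and then fails on $Z'\doteq w$.

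**Permuted arguments.** Consider

$$F\,x\,y\,z\doteq c\,(F\,y\,x\,z)\,(G\,x\,y\,z),\qquad F\,x\,y\,z\doteq c\,(F\,x\,y\,z)\,(H\,z\,x).$$

MERGE produces $F\,y\,x\,z\doteq F\,x\,y\,z$ and $G\,x\,y\,z\doteq H\,z\,x$. LINK eliminates $G$. Then LINK and SCOPE drop the first two arguments of $F$, leaving $F''z\doteq c\,(F''z)\,(H\,z\,x)$. Finally, SCOPE drops the second argument of $H$. The answer is

$$F\mapsto\lambda x\,y\,z.\,F''z,\qquad G\mapsto\lambda x\,y\,z.\,H'z,\qquad H\mapsto\lambda z\,x.\,H'z,$$

where $F''=_d\lambda z.\,c\,(F''z)\,(H'z)$ and $H'$ is a parameter.

### 3.7 Correctness of the Algorithm

We prove that each step preserves the unifiers, that the algorithm stops, and that its answer is a most general unifier.

**Theorem 3.3 (Correspondence).** *Let $\Delta$ be flat. If a rule fails on $\Delta$, then $\Delta$ has no unifier. If a rule turns $\Delta$ into $\Delta'$, then $\Delta\Rightarrow_\theta\Delta'$, where $\theta$ is the substitution applied by the rule, or the identity in the case of MERGE.*

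*Proof.* Consider MERGE. By (S2), the renaming does not change the unifiers. A substitution $\sigma$ that satisfies the first equation satisfies the second exactly when $R\sigma=R'\sigma$. This is impossible if the heads differ. Otherwise it is equivalent to $N_j\sigma=N_j'\sigma$ for all $j$.

If SCOPE fails, then for every $\sigma$ the variable $y$ is the head of $M\sigma$. By (S2) it is not free in $(X\,\bar x)\sigma$, so there is no unifier.

In the remaining cases, $\Delta'$ is obtained by applying $\theta$. By (S1), $\sigma'$ unifies $\Delta'$ if and only if $\theta\sigma'$ unifies $\Delta$. It remains to write an arbitrary unifier $\sigma$ of $\Delta$ in the form $\theta\sigma'$.

*Case 1: LINK applies $[X\,\bar x:=Y\,\bar y]$.* The link gives $\sigma(X)=\lambda\bar x.\,(Y\,\bar y)\sigma$. Take $\sigma'$ to be $\sigma$ with $X$ removed from its domain.

*Case 2: argument $i$ of $Y$ is dropped.* Let $\sigma(Y)=\lambda w_1\cdots w_m.\,t$, and suppose that $w_i$ occurs free in $t$ at some position $p$. Then, for any argument list $\bar v$, the tree $(Y\,\bar v)\sigma$ has the free variable $v_i$ at $p$.

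- In SCOPE, this makes $y$ free in $M\sigma$, although it is not free in $(X\,\bar x)\sigma$.
- In LINK, the two sides have the different free variables $x_i$ and $y_i$ at $p$.

Both contradict the assumption that $\sigma$ is a unifier. Hence $\lambda w_1\cdots w_{i-1}w_{i+1}\cdots w_m.\,t$ is closed. Let $\sigma'$ send $Y'$ to this tree and agree with $\sigma$ on the other unknowns. ∎

**Theorem 3.4 (Termination).** *On a context of size $n$, counting the types of its symbols, the algorithm stops after $O(n^2)$ rule applications and runs in polynomial time.*

*Proof.* For a flat context $\Delta$, put

$$\mu(\Delta)=(\text{number of rigid equations})+\sum_{X\in V(\Delta)}\bigl(1+\mathrm{width}(X)\bigr).$$

Every rule application that does not fail removes an argument, an unknown, or a rigid equation, and so decreases $\mu$. After preprocessing there are $O(n)$ unknowns and $O(n)$ occurrences of unknowns, each of width at most $n$. Thus $\mu(\Delta_0)=O(n^2)$.

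The substitutions neither add occurrences nor lengthen argument lists. MERGE exchanges a rigid equation with $k$ arguments for $k$ links, and no rule adds a rigid equation. The context therefore always has $O(n)$ occurrences of unknowns, each of width at most $n$. Finding and applying a rule takes polynomial time, as do preprocessing and updating $\kappa$. ∎

We need one more lemma, solely to keep the substitution $\rho$ rational when the unifier $\theta\rho$ is rational.

**Lemma 3.5 (Subtrees).** *If $s$ is a subtree of base type of a rational tree, and $FV(s)\subseteq\bar y$, then $\lambda\bar y.\,s$ is rational.*

*Proof.* Let the rational tree be $T_0\delta$. Then $s=M\delta$ for some term $M$. This follows by descending from the root to $s$, expanding a definition whenever the current term is headed by a recursion constant. However, $M$ may have free variables that disappear on unfolding, and we must remove them.

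Call argument $i$ of a recursion constant $X$ *idle* if $\delta(X)=\lambda\bar x.\,t$ with $x_i\notin FV(t)$. For any term $T$, let $T^\circ$ be $T$ with all idle arguments deleted, the types of the recursion constants being adjusted accordingly. Let $\delta^\circ$ be $\delta$ with the corresponding binders deleted. Inspecting each flexible subterm gives

$$T^\circ\delta^\circ=T\delta\qquad\text{and}\qquad FV(T^\circ)=FV(T\delta).$$

Replace each definition $X=_d\lambda\bar x.\,R$ by $X=_d\lambda\bar x^\circ.\,R^\circ$, where $\bar x^\circ$ omits the idle arguments. Since $\delta(X)=\lambda\bar x.\,R\delta$, the second identity shows that the new definitions are closed. The first shows that $\delta^\circ$ satisfies them. It also fixes the metavariables, so it is their unfolding by Lemma 3.1. Hence $\lambda\bar y.\,M^\circ$ is a closed term presenting $\lambda\bar y.\,s$. ∎

**Theorem 3.6 (Correctness of Unifiers).** *Let $\Delta$ be a unification context as in Section 3.1. The algorithm decides in polynomial time whether $\Delta$ has a unifier. If it has one, then $\theta=\mathsf{unif}(\Delta)$ is a rational unifier, and every unifier $\sigma$ equals $\theta\rho$ for some substitution $\rho$. If $\sigma$ is rational, then $\rho$ can be chosen rational.*

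*Proof.* The algorithm stops in polynomial time by Theorem 3.4. If it fails, then $\Delta$ has no unifier, by Lemma 3.2 and Theorem 3.3. Otherwise the same two results give $\Delta\Rightarrow_\kappa\Delta_*$ with $\Delta_*$ solved.

The links of $\Delta_*$ are trivial, so its unifiers are the substitutions that satisfy its rigid equations. By Lemma 3.1, these are exactly the substitutions $\delta_*\rho$, with $\rho$ an arbitrary substitution on the parameters. The unifiers of $\Delta$ are therefore exactly the substitutions

$$\kappa\,\delta_*\,\rho=\theta\rho .$$

Choosing $\rho$ to fix every parameter shows that $\theta$ itself is a unifier, and it is then most general.

Finally, let $\sigma=\theta\rho$ be rational, and let $Z$ be a parameter. If $Z$ occurs in no value of $\theta$, we may change $\rho$ to fix $Z$. Otherwise some $\theta(F)$ has a leaf $Z\,\bar y$. Then $s=(Z\,\bar y)\rho$ is a subtree of $\sigma(F)$, and $\rho(Z)=\lambda\bar y.\,s$ is rational by Lemma 3.5. ∎

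**Remark.** The internal contexts of Chen and Pfenning have two features that their input problems lack, and the theorem extends to both. First, the body of a definition may be a metavariable applied to variables. Such a definition can be inlined. Second, metavariables are sorted into *contractive* and *recursive* ones. On trees, this imposes one restriction: the value of a contractive metavariable is not headed by a recursive one. Compute $\theta$ ignoring the sorts, and give its parameters fresh names. Declare a parameter contractive if it heads $\theta(F)$ for some contractive $F$, and recursive otherwise. Then $\theta$ obeys the restriction, and $\rho$ obeys it whenever $\theta\rho$ does.

## 4 Related Work

First-order unification over rational trees goes back to Huet [1976] and Colmerauer [1982]. Jaffar [1984] gave an efficient algorithm using the systems of equations of Martelli and Montanari [1982]. Lemma 3.1 is the classical unique-solution property of guarded systems, for which see Courcelle [1983]. Its proof is unaffected by binders.

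Dropping an argument, either because a variable is out of scope or because two argument lists of one unknown disagree, is due to Miller [1991]. Nipkow [1993] gives a rule-based account. Qian [1996] studied efficient unification of finite patterns. Boudet [2000] reorganized pattern unification to behave like a first-order algorithm, with solved forms that are acyclic graphs.

Flattening, merging and an additive termination measure also appear in nominal unification. Schmidt-Schauß et al. [2022, Section 2] describe this scheme for finite first-order and nominal terms, and relate it to the algorithms of Calvès and Fernández [2008] and Levy and Villaret [2010]. Our MERGE is the pattern version of the rule of that name in their account. Their own results concern recursive let up to renaming and reordering of bindings, an equality that does not identify a term with its unfoldings.

The terms considered here come from Huet [1998] and from CoLF [Chen and Pfenning 2023a], where their equality is shown to be decidable. Decidability of pattern unification and the existence of most general unifiers are due to Chen and Pfenning [2023b], whose proof is the only earlier one we know. We use their formulation of the problem, and our preprocessing resembles theirs. The essential difference is that we eliminate recursion constants and drop their arguments exactly as we do for metavariables. They leave complexity to future work, and we make no claim about the running time of their algorithm.

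## 5 Conclusion

A flat system of pattern equations can fail to be a set of recursive definitions in three ways: a variable is out of scope, a link is nontrivial, or an unknown has two rigid equations. Each defect either refutes the system or can be repaired while decreasing one natural number. Together with the uniqueness of solutions of contractive definitions, this proves that simply typed higher-order rational pattern unification is decidable in polynomial time and that solvable problems have rational most general unifiers.

## References

- A. Boudet. 2000. Unification of higher-order patterns modulo simple syntactic equational theories. *Discrete Mathematics and Theoretical Computer Science* 4, 11–30.
- C. Calvès and M. Fernández. 2008. A polynomial nominal unification algorithm. *Theoretical Computer Science* 403, 285–306.
- Z. Chen and F. Pfenning. 2023a. A logical framework with higher-order rational (circular) terms. In *FoSSaCS 2023*. arXiv:2210.06663.
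- Z. Chen and F. Pfenning. 2023b. A saturation-based unification algorithm for higher-order rational patterns. arXiv:2312.07263.
- A. Colmerauer. 1982. Prolog and infinite trees. In *Logic Programming*. Academic Press.
- B. Courcelle. 1983. Fundamental properties of infinite trees. *Theoretical Computer Science* 25, 95–169.
- G. Huet. 1973. The undecidability of unification in third order logic. *Information and Control* 22, 257–267.
- G. Huet. 1976. *Résolution d'équations dans des langages d'ordre 1, 2, …, ω*. Thèse d'État, Université Paris VII.
- G. Huet. 1998. Regular Böhm trees. *Mathematical Structures in Computer Science* 8, 671–680.
- J. Jaffar. 1984. Efficient unification over infinite terms. *New Generation Computing* 2, 207–219.
- J. Levy and M. Villaret. 2010. An efficient nominal unification algorithm. In *RTA 2010*.
- A. Martelli and U. Montanari. 1982. An efficient unification algorithm. *ACM Transactions on Programming Languages and Systems* 4, 258–282.
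- D. Miller. 1991. A logic programming language with lambda-abstraction, function variables, and simple unification. *Journal of Logic and Computation* 1, 497–536.
- T. Nipkow. 1993. Functional unification of higher-order patterns. In *LICS 1993*.
- Z. Qian. 1996. Unification of higher-order patterns in linear time and space. *Journal of Logic and Computation* 6, 315–341.
- M. Schmidt-Schauß, T. Kutsia, J. Levy, M. Villaret, and Y. Kutz. 2022. Nominal unification and matching of higher order expressions with recursive let. *Fundamenta Informaticae* 185, 247–283.
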